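# Robust Identification of the Generalized Condorcet Winner: Plackett-Luce Models Are Nearly Least Favourable

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dueling bandits, a learner queries sets of $k$ out of $m$ arms and observes one winner per query. A generalized Condorcet winner (GCW) must lead in all $\binom{m-1}{k-1}$ sets that contain it. We determine the minimax sample complexity of finding an arm that leads only in typical sets. Suppose an arm beats each rival by a known margin $h\le 1/4$ in all but a known fraction $\eta\le 1/3$ of the sets containing both, and the other sets are arbitrary. For all $2\le k\le m$, identifying it with error probability $\gamma\le1/4$ takes
$$\Theta\left(\left(\frac{m}{kh^2\min\{k,\ln(1/\eta)\}}+\frac m{kh}+\frac1{h^2}\right)\ln\frac1\gamma\right)$$
queries. If the margin holds only on average, it takes $\Theta(\frac m{kh^2}\ln\frac1\gamma)$ queries.

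Both rates follow from a theorem for general prescribed bounds on the lower tail of the margins. This theorem is tight up to constants for $m\ge k^3$, and up to a factor $O(\ln k\,\ln\ln 8k)$ in general. Its lower bound uses only Plackett-Luce models, so on these classes the Plackett-Luce assumption saves at most that factor. When a GCW exists, one algorithm attains all these rates up to logarithmic factors without knowing the margins. The case $\eta=0$ contradicts a published lower bound, and we locate the error in its proof.

## 1 Introduction

A choice among several options often depends on which other options are on display. Haddenhorst, Bengs and Hüllermeier [8] therefore studied best arm identification in a model where every query set has its own winner distribution. Their target is the *generalized Condorcet winner* (GCW), an arm that is the most likely winner of every set containing it. If $h$ is the smallest gap over all sets, their tournament finds the GCW with roughly $\frac m{kh^2}\ln\frac1\gamma$ queries. They report that this rate is optimal, and that the Plackett-Luce (PL) assumption lowers it by the factor $\frac1k+h$.

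This model allows context effects, but it still imposes a very strong requirement. A single near-tie among exponentially many sets makes the bound useless, and a single reversal destroys the GCW. We ask what identification costs when the best arm leads in *most* sets, or *on average*, and how much the PL assumption is then worth.

We describe such assumptions by a *margin curve* $g$, which bounds the lower tail of the winner's margins over each rival. With each curve we associate an explicit number $H(g)$. Throughout, the error probability satisfies $\gamma\le 1/4$ and the typical margin satisfies $h=g(1)\le1/4$.

- **Minimax rates (Theorem 3.3).** For known $g$, order $H(g)\ln\frac1\gamma$ queries are necessary even under the PL assumption. They are sufficient without it, and without a GCW, if $g$ is a step curve or $m\geq k^3$. In the remaining cases we lose a factor $O(\ln k\ln\ln8k)$, and a loss of order $\ln k$ against $H(g)$ can be unavoidable.
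- **Adaptation (Theorem 5.4 (i)).** If a GCW exists, an algorithm that does not know $g$ attains this rate up to logarithmic factors.
- **No promise at all (Theorem 5.4 (ii)).** A variant is sound on every model: except with probability $\gamma$, any arm it returns beats each rival on average. If some arm does so by margin $h$, it stops after $\tilde O(\frac m{kh^2}\ln\frac1\gamma)$ expected queries.

**Table 1:** Minimax sample complexity divided by $\ln(1/\gamma)$, up to absolute constants, for known parameters. Each entry holds both with and without the PL assumption. The number $\ell(g)\in[1,k]$ is defined in (3).

| Margin over each rival | Rate |
|---|---|
| $\ge h$ in every set | $\frac m{k^2h^2}+\frac m{kh}+\frac1{h^2}$ |
| $\ge h$ except on a fraction $\eta\le\frac13$ of the sets | $\frac m{kh^2\min\{k,\ln(1/\eta)\}}+\frac m{kh}+\frac1{h^2}$ |
| $\ge h$ on average | $\frac m{kh^2}$ |
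| any margin curve $g$, for $m\geq k^3$ | $\frac m{kh^2}\left(\frac1{\ell(g)}+h\right)$ |

The two rates of [8] reappear in the last row as the extremes $\ell=1$ and $\ell=k$. They are separated by the lower tail of the margins, and the PL assumption plays no part in the difference.

The reason is as follows. For small margins, a query containing $t$ surviving candidates carries information of order $t^2h^2$, so the learner wants to pack candidates together. Once few candidates remain, tightly packed sets are rare and may all be exceptional. At the critical stage, only about $\ln(1/\eta)$ candidates can be packed safely.

Section 2 reviews related work and Section 3 states the main theorem. Sections 4 and 5 give the lower and upper bounds. All proofs are in the appendix.

## 2 Related Work

The closest work is [8], whose setting and notation we adopt. Agarwal et al. [1] minimize regret in the presence of a GCW. Brandt et al. [2] identify a GCW on a fixed budget in a non-stochastic model, and one of their algorithms already discards only the lower half of each query set. All three require the GCW to lead in every set. In [2], averaging over sets is used to define Borda and Copeland winners, which may differ from the GCW. Our target coincides with the GCW whenever the latter exists.

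For the PL model, instance-dependent bounds are due to Chen et al. [4] and Saha and Gopalan [15]. Our Lemma C.2 is in essence the change-of-measure computation of [15]. What we add to it is a choice of PL instances that match a nonparametric upper bound. Heckel et al. [9] showed that parametric assumptions help little in active ranking from pairwise comparisons. The idea of a least favourable parametric model inside a large class is familiar from robust statistics [11].

For $k=2$, Condorcet winner identification is treated in [12, 14], and noisy maximum finding goes back at least to [6]. There each pair lies in a single query set, so our question does not arise. Our algorithms borrow staged halving from [5], gambler's-ruin scoring from [3], and the explore-then-verify scheme from [12]. The tail mean below is the conditional value-at-risk (see [7]).

## 3 The Robust GCW Identification Problem

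Fix $2\le k\le m$ and $\gamma\in(0,1/4]$, and let $[m]_k$ be the family of $k$-subsets of $[m]$. A *probability model* (PM) $\mathbf P$ assigns a distribution $\mathbf P(\cdot|S)$ on $S$ to each $S\in[m]_k$. Querying $S$ returns an independent draw from it. The PM is PL if $\mathbf P(i|S)=\theta_i/\sum_{j\in S}\theta_j$ for some $\theta\in(0,\infty)^m$. The letters $c,C$ and the symbols $O,\Theta$ refer to absolute positive constants.

### 3.1 Margin Curves

For $i\ne j$, let $\mathcal S_{ij}$ consist of the $N=\binom{m-2}{k-2}$ query sets containing both arms, and put
$$d_{ij}(S):=\mathbf P(i|S)-\mathbf P(j|S).$$
Arm $i$ is a GCW if all its margins $d_{ij}(S)$ are at least $0$, and an $h$-GCW if they are all at least $h$.

For $\alpha\in(0,1]$, call a distribution $q$ on $\mathcal S_{ij}$ *$\alpha$-spread* if $q(S)\le1/(\alpha N)$ for all $S$. The mean of the lowest $\alpha$-fraction of the margins is
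$$d_{ij}^\alpha:=\min\{\mathbb E_{S\sim q}[d_{ij}(S)] : q\text{ is $\alpha$-spread}\}.$$
In particular, $d^1_{ij}$ is the average margin. We call $i$ the *average winner* if $d^1_{ij}>0$ for all $j\ne i$.

A *margin curve* is a nondecreasing function $g:(0,1]\to[-1,1/4]$ with $h:=g(1)>0$. It defines two assumptions.

- $\mathrm{Mean}(g)$: There is an arm $i^*$ with $d^\alpha_{i^*j}\ge g(\alpha)$ for all $j\ne i^*$ and all $\alpha$.
- $\mathrm{Quant}(g)$: There is an arm $i^*$ such that, for all $j\ne i^*$ and all $\alpha$, at most $\alpha N/3$ sets $S\in\mathcal S_{i^*j}$ have $d_{i^*j}(S)<g(\alpha)$.

Since $d_{ij}=-d_{ji}$, the condition at $\alpha=1$ makes the *winner* $i^*$ unique. It also forces $i^*$ to be the GCW if there is one.

For $\alpha_0\in[0,1]$, the *step curve* $g_{h,\alpha_0}$ equals $h$ for $\alpha\ge\alpha_0$ and $-1$ otherwise. The first three rows of Table 1 are $\mathrm{Quant}(g_{h,0})$, $\mathrm{Quant}(g_{h,3\eta})$ and $\mathrm{Mean}(g_{h,1})$. The first of these says exactly that an $h$-GCW exists.

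An algorithm $\mathcal A$ *solves* $\mathcal P_k^{m,\gamma}(X)$ if, on every PM fulfilling assumption $X$, it terminates almost surely and returns $i^*$ with probability at least $1-\gamma$. We write $T^{\mathcal A}$ for its number of queries, and set
$$\mathsf T(X):=\inf_{\mathcal A\text{ solves }\mathcal P_k^{m,\gamma}(X)}\ \sup_{\mathbf P\text{ fulfills }X}\mathbb E_{\mathbf P}[T^{\mathcal A}].$$

### 3.2 The Complexity of a Margin Curve

Let $A$ be a set of $a\ge2$ arms, let $i\neq j$ belong to $A$, and draw $S$ uniformly from $\mathcal S_{ij}$. The law of the *overlap* $M_a:=|S\cap A|$ depends on $A$ only through $a$. Let $\nu=\nu_{a,\alpha}$ be the upper $\alpha$-tail of this law. That is, $\nu$ is the law of $F^{-1}(U)$, where $F^{-1}$ is the quantile function of $M_a$ and $U$ is uniform on $(1-\alpha,1)$. Then $\nu(t)\le\mathbb P(M_a=t)/\alpha$ for all $t$. Put
$$\lambda=\lambda_a:=\frac{ak}m,\qquad L:=\ln\frac1\alpha,\qquad s:=\frac L{\ln(e+L/\lambda)},\qquad \tau(a,\alpha):=\min\{a,\,k,\,1+\lambda+s\}.$$
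The next lemma says that $\tau$ is the typical overlap under $\nu$.

**Lemma 3.1.** *We have $\mathbb E_{t\sim\nu}[t]\le2\tau(a,\alpha)$ and $\rho_{a,\alpha}:=\big(\mathbb E_{t\sim\nu}[\tfrac1{t-1}]\big)^{-1}\ge\tau(a,\alpha)/12$.*

Now define
$$\phi_a:=\sup_{\alpha\in(0,1]}g(\alpha)\,\tau(a,\alpha),\qquad H(g):=\frac m{kh}+\max_{2\le a\le m}\frac a{\phi_a^2}.\tag{1}$$
From $\max\{1,\lambda_a\}\le\tau(a,\alpha)\le\min\{a,k\}$ we get
$$\phi_a\ge h\max\{1,\lambda_a\},\qquad\phi_m=kh,\qquad\phi_2\le2h.\tag{2}$$
For a closed form, write $r_\alpha:=g(\alpha)/h$ and
$$\ell(g):=\max\Big\{1,\ \sup_{\alpha:\,r_\alpha>0}r_\alpha\min\Big\{k,\frac{\ln(1/\alpha)}{\ln(e/r_\alpha)}\Big\}\Big\}.\tag{3}$$
We speak of the *regular case* if $g$ is a step curve or $m\ge k^3$.

**Proposition 3.2.** *In the regular case, $H(g)=\Theta\big(\frac m{kh^2\ell(g)}+\frac m{kh}+\frac1{h^2}\big)$. For $m\ge k^3$, the last term can be dropped.*

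Our main result combines Theorems 4.1 and 5.3 below.

**Theorem 3.3.** *Let $2\le k\le m$ and $\gamma\le1/4$, let $g$ be a margin curve, and let $X$ be $\mathrm{Mean}(g)$ or $\mathrm{Quant}(g)$. Then*
$$c\,H(g)\ln\frac1\gamma\ \le\ \mathsf T(\mathrm{PL}\wedge X)\ \le\ \mathsf T(X)\ \le\ C\kappa\,H(g)\ln\frac1\gamma,$$
*where $\kappa=1$ in the regular case and $\kappa=\ln k\,\ln\ln(8k)$ otherwise.*

For step curves, $\ell(g_{h,\alpha_0})=\max\{1,\min\{k,\ln(1/\alpha_0)\}\}$. This gives the following.

**Corollary 3.4.** *For all $2\le k\le m$, $h,\gamma\in(0,1/4]$ and $\eta\in[0,1/3]$,*
$$\mathsf T(\mathrm{Quant}(g_{h,3\eta}))=\Theta\left(\left(\frac m{kh^2\min\{k,\ln(1/\eta)\}}+\frac m{kh}+\frac1{h^2}\right)\ln\frac1\gamma\right),$$
$$\mathsf T(\mathrm{Mean}(g_{h,1}))=\Theta\left(\frac m{kh^2}\ln\frac1\gamma\right).$$
*Both rates are unchanged if the PL assumption is added.*

**Remark 3.5.** The worst-case part of Theorem 5.2 in [8] asserts a lower bound of order $\frac m{kh^2}\ln\frac1\gamma$ on a class of PMs that all have an $h$-GCW. For $m=k^2$ and $h=1/k$, this is of order $k^3\ln\frac1\gamma$, while Corollary 3.4 with $\eta=0$ gives $O(k^2\ln\frac1\gamma)$.

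The error is in the last step of display (19) in the supplement of [8]. The sampling proportions $w$ of an adaptive algorithm depend on the instance, so the supremum over $w$ cannot be placed outside the minimum over instances. This does not affect the instance-wise part of that theorem or the case $k=2$. Likewise, taking $m=k$ and $h=1/k$ shows that the PL upper bound in Theorem 6.1 of [8] lacks an additive term of order $h^{-2}\ln\frac1\gamma$. We use neither result.

## 4 Lower Bounds

The hard instances have $a$ nearly equal strong arms and $m-a$ negligible ones. In a set with $t$ strong arms, their margins decay like $1/t$. The smallest margins thus occur exactly in the rare, tightly packed sets.

**Theorem 4.1.** *For every margin curve $g$,*
$$\mathsf T(\mathrm{PL}\wedge\mathrm{Mean}(g)\wedge\mathrm{Quant}(g))\ge10^{-4}H(g)\ln(1/\gamma).$$

An algorithm that trusts only average margins pays the rate $m/(kh^2)$ even on some instances that have an $h$-GCW. In this sense, the rate asserted in [8] is the price of robustness.

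**Proposition 4.2.** *Let $h\le1/32$. There is a PM $\mathbf P$ with an $h$-GCW on which every solution $\mathcal A$ to $\mathcal P_k^{m,\gamma}(\mathrm{Mean}(g_{h,1}))$ has $\mathbb E_{\mathbf P}[T^{\mathcal A}]\ge c\frac m{kh^2}\ln\frac1\gamma$.*

Outside the regular case, the factor $\kappa$ in Theorem 3.3 cannot be replaced by $o(\ln k)$.

**Proposition 4.3.** *Let $u$ be a sufficiently large integer, $k=u^4$, $m=u^6$, $h\le u^{-2}$ and $\gamma=1/4$. For $g(\alpha)=h\,(1+\ln(1/\alpha)/\ln k)^{-1/2}$ we have $\mathsf T(\mathrm{Mean}(g))\ge c\,H(g)\ln k$.*

## 5 Upper Bounds

### 5.1 Known Margin Curve

Let $A$ be a set of $a\geq2$ active arms, and write $\rho=\rho_{a,\alpha}$. The experiment $\mathrm{Play}(A,\alpha,n)$ has three steps.

1. Draw $t$ with probability $\rho\,\nu_{a,\alpha}(t)/(t-1)$. Then draw $S$ uniformly among the query sets with $|S\cap A|=t$.
2. Query $S$ a total of $n$ times, and let $w_i$ be the number of wins of arm $i$.
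3. Give each $i\in S\cap A$ the score $Y_i:=\frac1t\sum_{j\in S\cap A}\operatorname{sgn}(w_i-w_j)$. All other arms score $0$.

The scores lie in $[-1,1]$ and sum to zero. The weights are chosen so that every pair of active arms is compared under an $\alpha$-spread distribution.

**Lemma 5.1.** *Let $i\in A$.*

*(i) If $n=1$, then $\mathbb E[Y_i]\ge\frac\rho a\min_{j\neq i}d^\alpha_{ij}$ and $\mathbb E[Y_i^2]\le\mathbb E[Y_i]+\frac2a$.*

*(ii) Suppose $i$ is the winner under $\mathrm{Quant}(g)$, $g(\alpha)>0$, and $n\ge12(2/\rho+g(\alpha))/g(\alpha)^2$. Then $\mathbb E[Y_i]\ge\frac\rho{6a}$ and $\mathbb E[Y_i^2]\le\frac\rho a$.*

The winner has a positive expected score, but it may still rank below most other arms. We therefore do not rank by scores. Instead, we treat scores as transfers of capital and remove arms as they go bankrupt.

---
**Algorithm 1** HALVE

**Input:** a set $A$ with $|A|\le b$, where $b\ge2$; an experiment; $\delta,\mu\in(0,1]$; $\beta\in(0,1/8]$

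**Initialization:** $z\leftarrow\ln(1/\beta)/\delta$, and $Z_i\leftarrow0$ for $i\in A$

1. Repeat steps 2–4 a total of $\lceil12z/\mu\rceil$ times.
2. If $|A|\le b/2$, return $A$.
3. Run the experiment on $A$, and set $Z_i\leftarrow Z_i+Y_i$ for $i\in A$.
4. Remove from $A$ every arm with $Z_i\le-z$.
5. Return $\{i\in A:Z_i\ge z+1\}$.
---

**Lemma 5.2.** *Let the experiment give zero-sum scores in $[-1,1]$ to the active arms. Then HALVE runs at most $13\ln(1/\beta)/(\delta\mu)$ experiments and returns at most $b/2$ arms. Suppose that $i^*$ is initially active and that*
$$\mathbb E[Y_{i^*}]\ge\max\{\mu,\ \delta\,\mathbb E[Y_{i^*}^2]\}\tag{4}$$
*for every active set $A\ni i^*$ with $b/2<|A|\le b$. Then the returned set contains $i^*$ with probability at least $1-\beta$.*

For an integer $b_0\geq 2$, let $\mathcal B(b_0)$ be the list $b_0,\lfloor b_0/2\rfloor,\lfloor b_0/4\rfloor,\dots$, restricted to entries that are at least $2$.

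---
**Algorithm 2** RUIN TOURNAMENT

**Input:** an integer $n_0\geq 2$; inputs to HALVE for each $b\in\mathcal B(\min\{m,n_0\})$

1. Query $n_0$ independent uniform sets once each. Let $A$ be the set of arms that won at least once.
2. For $b\in\mathcal B(\min\{m,n_0\})$ in decreasing order, replace $A$ by the output of HALVE with bound $b$.
3. Return the arm in $A$, or arm $1$ if $A$ is empty.
---

**Theorem 5.3.** *Let $X$ be $\mathrm{Mean}(g)$ or $\mathrm{Quant}(g)$. With the $g$-dependent inputs given in Appendix D, a plurality vote over $\lceil8\ln(1/\gamma)\rceil$ independent runs of Algorithm 2 solves $\mathcal P_k^{m,\gamma}(X)$. It never uses more than $C\kappa H(g)\ln(1/\gamma)$ queries.*

### 5.2 Unknown Margin Curve

When $g$ is unknown, we guess the budget, draw $\alpha$ from a grid, and verify the resulting candidate. The full grid is
$$\mathcal G_m:=\{1\}\cup\{\exp(-2^l):l=0,1,\dots,\lceil2\log_2m\rceil\}.$$

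---
**Algorithm 3** ADAPTIVE RUIN TOURNAMENT

**Input:** $\gamma$; a grid $\mathcal G$

**Initialization:** $J\leftarrow|\mathcal G|$, $K\leftarrow\lceil\log_2m\rceil$

For $r=1,2,\dots$, put $B=2^r$ and $\Lambda=\ln(16mJKr^2/\gamma)$, and do the following.

1. Obtain a candidate $\hat\imath$ from Algorithm 2 with $n_0=B$. At stage $b$, use $\varepsilon=\sqrt{b/B}/J$, $\delta=\varepsilon/3$, $\mu=\varepsilon/b$ and $\beta=1/(8K)$. Each experiment is $\mathrm{Play}(A,\alpha,1)$ with a fresh uniform $\alpha\in\mathcal G$.
2. Set $A\leftarrow[m]$, and repeat steps 3–4 at most $K$ times.
3. For each $\alpha\in\mathcal G$, draw $\lceil B\Lambda\rceil$ independent sets and query each once. Here $t$ is drawn as in Play, and $S$ is uniform subject to $\hat\imath\in S$ and $|S\cap A|=t$. Among the sets containing $j$, let $u_j$ count the wins of $\hat\imath$ and $v_j$ those of $j$. Mark $j\in A\setminus\{\hat\imath\}$ if $u_j-v_j>\sqrt{2(u_j+v_j)\Lambda}$.
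4. Remove the marked arms from $A$. If $A=\{\hat\imath\}$, return $\hat\imath$.
---

**Theorem 5.4.** *Write $t^*(H):=CH\ln^2(m)\,\big(\ln^2m+\ln\frac1\gamma+\ln\ln H\big)$.*

*(i) Let $\mathcal A$ be Algorithm 3 with $\mathcal G=\mathcal G_m$, and let $\mathbf P$ have a GCW. Then $\mathcal A$ returns an arm that is not a GCW with probability at most $\gamma$. Moreover, $\mathbb E_{\mathbf P}[T^{\mathcal A}]\le t^*(H(g))$ for every margin curve $g$ such that $\mathbf P$ fulfills $\mathrm{Mean}(g)$ or $\mathrm{Quant}(g)$.*

*(ii) Let $\mathcal A$ be Algorithm 3 with $\mathcal G=\{1\}$, and let $\mathbf P$ be any PM. Then $\mathcal A$ returns an arm that is not the average winner with probability at most $\gamma$. If $\mathbf P$ fulfills $\mathrm{Mean}(g_{h,1})$, then $\mathbb E_{\mathbf P}[T^{\mathcal A}]\le t^*(m/(kh^2))$.*

Part (i) gives a finite bound whenever the GCW has positive average margins, even if it ties in most sets. By Proposition 4.2, no algorithm with the guarantees of (ii) can also attain the faster rates of (i) for all parameters.

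## 6 Conclusion

Up to the factor $\kappa$, the minimax cost of finding the best arm under a lower-tail margin assumption is $H(g)\ln(1/\gamma)$, and PL models already attain it. The fraction $\eta$ of arbitrary query sets enters only through $\ln(1/\eta)$. The rate $m/(kh^2)$ remains achievable when a third of the sets shared with each rival are arbitrary, or when the margin holds only on average.

Our curves weight all query sets equally and are common to all rivals. We have not treated other weightings or rival-specific curves, and we have not optimized constants. Whether the factor $\ln\ln(8k)$ in $\kappa$ is needed remains open.

## A Overlaps of Random Query Sets

The function $x/\ln(e+x)$ is increasing, and $\ln(e+2x)\le2\ln(e+x)$ for $x\geq 0$. Hence $s$ and $\tau$ are nondecreasing in $a$ and in $L$. Moreover, reducing $a$ or $L$ by a factor of at most $2$ reduces $\tau$ by a factor of at most $2$. We use these facts throughout.

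*Proof of Lemma 3.1.* For $k=2$ we have $M_a=2$ and $1\le\tau\le2$, so both claims hold. Let $k\ge3$. Then $M_a-2$ counts the hits in $k-2$ draws without replacement from $m-2$ arms, of which $a-2$ lie in $A$.

**Claim 1:** $\mathbb E_\nu[t]\le2\tau$.

**Proof of Claim 1:** By Theorem 4 in [10], sampling with replacement can only increase the expectation of a continuous convex function of the sample sum. Since $\frac{a-2}{m-2}\le\frac am$, this gives $\mathbb E[e^{u(M_a-2)}]\le\exp(\lambda(e^u-1))$ for $u\ge0$. Take $u=\ln(e+L/\lambda)\ge1$. Jensen's inequality and $\nu(t)\le e^L\,\mathbb P(M_a=t)$ yield
$$u\,\mathbb E_\nu[t-2]\le L+\lambda(e^u-1)\le2L+2\lambda.$$
Thus $\mathbb E_\nu[t]\le2(1+\lambda+s)$. Also $t\le\min\{a,k\}$ always holds. ■

**Claim 2:** $\mathbb E_\nu[\frac1{t-1}]\le\min\{1,4/\lambda\}$.

**Proof of Claim 2:** The bound $1$ follows from $t\geq2$. As $\nu$ stochastically dominates $M_a$,
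$$\mathbb E_\nu\Big[\frac1{t-1}\Big]\le\frac1N\sum_{t\ge2}\frac1{t-1}\binom{a-2}{t-2}\binom{m-a}{k-t}=\frac1{N(a-1)}\sum_{t\ge2}\binom{a-1}{t-1}\binom{m-a}{k-t}.$$
The last sum is at most $\binom{m-1}{k-1}$. The whole expression is therefore at most $\frac{m-1}{(a-1)(k-1)}\le\frac4\lambda$. ■

**Claim 3:** With $\sigma:=\min\{a,k,s\}$, we have $\sigma\,\mathbb E_\nu[\frac1{t-1}]\le4$.

**Proof of Claim 3:** By Claim 2 we may assume $\sigma\ge\max\{4,\lambda\}$. Put $x=\lfloor\sigma/4\rfloor\ge1$. Then $x+1\le\sigma/2$, and both $x$ and $\lambda$ are at most $s\le L$.

Form $x$ disjoint blocks of $\lfloor(k-2)/x\rfloor\ge k/(2x)$ consecutive draws. While there have been fewer than $x$ hits, each draw is a hit with conditional probability at least $(a-1-x)/m\ge a/(2m)$. Hence each block, given the past, contains a hit or ends with at least $x$ hits in total with probability at least $1-e^{-\lambda/(4x)}\ge\lambda/(8L)$. Therefore
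$$\mathbb P(M_a\ge x+2)\ge\exp\big(-x\ln(8L/\lambda)\big)\ge\exp\big(-\tfrac s4\cdot4\ln(e+L/\lambda)\big)=\alpha.$$
So $\nu$ is concentrated on values $t$ with $t-1\ge x+1\ge\sigma/4$. ■

Claims 2 and 3 give $\rho\ge\frac14\max\{1,\lambda,\sigma\}\ge\frac1{12}(1+\lambda+\sigma)\ge\frac\tau{12}$. □

## B Evaluation of the Complexity

Write $\ell=\ell(g)$ and $G:=m/(kh^2\ell)$. Let $f(x):=1/x$ for $x\ge1$ and $f(x):=16x\ln^2(e+1/x)$ for $0<x<1$.

**Lemma B.1.**

*(i) $\max_a a/\phi_a^2\ge G/49$.*

*(ii) If $a\ge k$, then $a/\phi_a^2\le Gf(\lambda_a/\ell)$.*

*(iii) If $g$ is a step curve, then $a/\phi_a^2\le Gf(\lambda_a/\ell)+1/(ah^2)$ for all $a$.*

*(iv) If $m\ge k^3$, then $a/\phi_a^2\le Ga/k$ for all $a$.*

*Proof.* For $r\in(0,1]$ put $y:=\ln(e/r)/r$. Then $1/r\le y\le1/r^2$.

(i) Take $a=\max\{2,\lceil\ell m/k\rceil\}\le m$, so that $\ell\le\lambda\le2\ell$. It suffices to show $r\tau(a,\alpha)\le7\ell$ whenever $r=r_\alpha>0$, because then $\phi_a\le7\ell h$.

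This is clear if $rk\le\ell$. Otherwise (3) gives $L\le\ell y\le\lambda y$, and hence
$$rs\le\frac{r\lambda y}{\ln(e+y)}\le\frac{\lambda\ln(e/r)}{\ln(e+1/r)}\le2\lambda.$$
Thus $r\tau\le1+3\lambda\le7\ell$.

(ii) and (iii). Put $x=\lambda/\ell$, so that $a=x\ell m/k$. If $x\ge1$, then $\phi_a\ge\lambda h$ gives $a/\phi_a^2\le G/x$. If $x<1$, the bound $a/\phi_a^2\le Gf(x)$ is equivalent to
$$\phi_a\ge\frac{\ell h}{4\ln(e+1/x)}.\tag{5}$$
For $\ell\le2$, this follows from $\phi_a\ge h$. For $\ell>2$, use (3) to choose $\alpha$ such that $r=r_\alpha$ satisfies $rk\ge\ell/2$ and $L\ge\ell y/2$. We have
$$\ln\Big(e+\frac y{2x}\Big)\le2\ln\frac1r+\ln\Big(e+\frac1x\Big)\le2\ln\frac er\,\ln\Big(e+\frac1x\Big).$$
Since $s$ is nondecreasing in $L$,
$$rs\ge\frac{r\ell y/2}{\ln(e+y/(2x))}\ge\frac\ell{4\ln(e+1/x)}.$$
Now $\phi_a\ge h\min\{ra,rk,rs\}$. For $a\ge k$, this proves (5). For a step curve we have $r=1$, so either (5) holds or $\phi_a\ge ah$.

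(iv) Here $G\ge m/(k^2h^2)\ge k/h^2$, and $\phi_a\ge h$. □

*Proof of Proposition 3.2.* The lower bound follows from Lemma B.1 (i) and $\phi_2\le2h$. The upper bound follows from parts (ii)–(iv), since $f$ is bounded. For $m\ge k^3$ we have $G\ge h^{-2}$. □

**Lemma B.2.** *For $2\le b_0\le m$, the sum $\sum_{b\in\mathcal B(b_0)}\sqrt b/\phi_b$ is at most $C\sqrt{H(g)}$ in the regular case, and at most $C\sqrt{H(g)}\ln k$ in general.*

*Proof.* Consecutive entries of $\mathcal B(b_0)$ have ratio at least $2$, and $\sqrt{f(x)}\le C\min\{x^{1/4},x^{-1/2}\}$. Hence $\sum_b\sqrt{f(\lambda_b/\ell)}\le C$. By Lemma B.1 (i) and (ii), the terms with $b\ge k$ contribute $O(\sqrt G)=O(\sqrt{H(g)})$.

At most $\log_2k$ entries are smaller than $k$, and each contributes at most $\sqrt{H(g)}$. In the regular case, parts (iii) and (iv) bound their total by geometric series with sum $O(\sqrt G+1/h)=O(\sqrt{H(g)})$. □

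## C Proofs for Section 4

Let $T_S^{\mathcal A}$ count the queries of the set $S$. The following is Lemma 1 together with inequality (3) of [13].

**Lemma C.1.** *Suppose that $\mathbf P(\cdot|S)$ and $\mathbf P'(\cdot|S)$ have the same support for each $S$, and that $\mathcal A$ terminates almost surely under both PMs. If an event determined at termination has probability at least $1-\gamma$ under $\mathbf P$ and at most $\gamma$ under $\mathbf P'$, then*
$$\sum\nolimits_S\mathbb E_{\mathbf P}[T_S^{\mathcal A}]\,\mathrm{KL}(\mathbf P(\cdot|S),\mathbf P'(\cdot|S))\ge\ln\frac1{2.4\gamma}.$$

For $\gamma\le1/4$, the right-hand side is at least $\frac13\ln\frac1\gamma$. For $x>0$, the *$x$-tilt* of $\mathbf P$ at arm $l$ is the PM given by $\mathbf P^{[l]}(i|S)\propto\mathbf P(i|S)(1+x\mathbf 1_{\{i=l\}})$.

**Lemma C.2.** *Suppose that $\mathbf P$ fulfills $X$ with winner $1$, and that its $x$-tilts at $l=2,\dots,a$ fulfill $X$ with winner $l$. Then every solution $\mathcal A$ to $\mathcal P_k^{m,\gamma}(X)$ has*
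$$\mathbb E_{\mathbf P}[T^{\mathcal A}]\ge\frac a{3\min\{2x,x^2\}}\ln\frac1\gamma.$$

*Proof.* Put $p_l=\mathbf P(l|S)$, with $p_l=0$ if $l\notin S$. Then
$$\mathrm{KL}(\mathbf P(\cdot|S),\mathbf P^{[l]}(\cdot|S))=\ln(1+xp_l)-p_l\ln(1+x)\le p_l\,(x-\ln(1+x))\le p_l\min\{x,x^2/2\}.$$
Apply Lemma C.1 to the event that arm $1$ is returned, and sum over $l$. The claim follows from $\sum_lp_l\le1$ and $a-1\ge a/2$. □

**Lemma C.3.** *Let $|A|=a\geq2$, $l\in A$ and $j\ne l$. For $S$ uniform on $\mathcal S_{lj}$, the overlap $|S\cap A|$ is stochastically at most $M_a$. Consequently, its mean under any $\alpha$-spread distribution is at most $2\tau(a,\alpha)$, and at most $\alpha N/3$ sets in $\mathcal S_{lj}$ have overlap above $6\tau(a,\alpha)$.*

*Proof.* If $j\in A$, the overlap has the law of $M_a$. Otherwise pick $j'\in A\setminus\{l\}$. Swapping $j$ and $j'$ maps $\mathcal S_{lj}$ bijectively onto $\mathcal S_{lj'}$ and never decreases the overlap.

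An $\alpha$-spread mean is at most the mean of the upper $\alpha$-tail, so Lemma 3.1 gives the bound $2\tau$. Markov's inequality then gives $\min\{1,\mathbb P(M_a>6\tau)/\alpha\}=\nu(\{t>6\tau\})\le1/3$. □

*Proof of Theorem 4.1.* Fix $a\in\{2,\dots,m\}$, and put $A=[a]$ and $\Delta=28\phi_a$. Let $\mathbf P^{[1]}$ be the PL model with
$$\theta_1=1+\Delta,\qquad\theta_2=\dots=\theta_a=1,\qquad\theta_{a+1}=\dots=\theta_m=1/m.$$
For $2\le l\le a$, its $2\Delta$-tilt $\mathbf P^{[l]}$ is the PL model in which $\theta_l$ is changed to $1+2\Delta$.

**Claim:** For each $l\in[a]$, $\mathbf P^{[l]}$ fulfills $\mathrm{Mean}(g)$ and $\mathrm{Quant}(g)$ with winner $l$.

**Proof of the Claim:** Let $j\ne l$, $S\in\mathcal S_{lj}$ and $t=|S\cap A|$. The weight of $l$ exceeds that of $j$ by at least $\Delta$, and $S$ has total weight at most $t+1+3\Delta$. Hence
$$d_{lj}(S)\ge\frac\Delta{t+1+3\Delta}.$$
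The right-hand side is convex and decreasing in $t$. Write $\tau=\tau(a,\alpha)\ge1$. By Lemma C.3 and Jensen's inequality, $d^\alpha_{lj}\ge\Delta/(7\tau+3\Delta)$. By the same lemma, $d_{lj}(S)\ge\Delta/(7\tau+3\Delta)$ for all but at most $\alpha N/3$ sets. This value is at least $g(\alpha)$, because
$$g(\alpha)(7\tau+3\Delta)\le7\phi_a+\tfrac34\Delta=\Delta.\quad■$$

Let $\mathsf T$ be the minimax value in the theorem. Lemma C.2 with $x=56\phi_a$ gives $\frac a{\phi_a^2}\ln\frac1\gamma\le9408\,\mathsf T$ for every $a$. For $a=m$, where $\phi_m=kh$, it also gives $\frac m{kh}\ln\frac1\gamma\le336\,\mathsf T$. Adding the two bounds proves the theorem. □

In the next two proofs, $Q_S$ is the uniform distribution on $S\cap A$, or on $S$ if this intersection is empty. Further, $t=|S\cap A|$, and $e_i$ is the point mass at $i$.

*Proof of Proposition 4.2.* Let $a=\max\{2,\lceil m/k\rceil\}$ and $A=[a]$. Then $\mathbb E[M_a]\le2+\lambda_a\le4$. Define $\mathbf P(\cdot|S)=(1-h)Q_S+he_1$ if $1\in S$, and $\mathbf P(\cdot|S)=Q_S$ otherwise. Arm $1$ is an $h$-GCW.

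Put $x=32h\le1$, and let $2\le l\le a$, $j\ne l$ and $S\in\mathcal S_{lj}$. With $p_i=\mathbf P(i|S)$, we have $p_l\ge1/(2t)$ and $p_j\le p_l+h$. In the $x$-tilt at $l$, therefore,
$$d_{lj}(S)\ge\frac{xp_l-h}{1+xp_l}\ge\frac{xp_l}2-h\ge\frac{8h}t-h.$$
Lemma C.3 and Jensen's inequality give $d^1_{lj}\ge h$. Now apply Lemma C.2. □

*Proof of Proposition 4.3.* Here $\lambda_a=a/\sqrt k$. For $a\le k$, take $L=a\ln k$. Since $e+\sqrt k\ln k\le k$, we get $s\ge a$ and $\tau=a$. Hence $\phi_a\ge ha/\sqrt{1+a}$. For $a\ge k$, (2) gives $\phi_a\ge h\sqrt a$. Also $m/(kh)\le h^{-2}$. Altogether, $H(g)\le3/h^2$.

Let $A=[u]$. For $i\in A$, define $\mathbf P_i(\cdot|S)=(1-\varepsilon_t)Q_S+\varepsilon_te_i$ with $\varepsilon_t=3h/\sqrt t$ if $i\in S$, and $\mathbf P_i(\cdot|S)=Q_S$ otherwise. Since $\lambda_u=1/u$, we have $s\le\max\{1,L/\ln u\}$ and so $\tau(u,\alpha)\le4(1+L/\ln k)$. All margins of $i$ in $S$ are at least $\varepsilon_t$. Lemma C.3 and Jensen's inequality thus give
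$$d^\alpha_{ij}\ge3h/\sqrt{2\tau(u,\alpha)}\ge g(\alpha).$$
So $\mathbf P_i$ fulfills $\mathrm{Mean}(g)$ with winner $i$. Bounding KL by the $\chi^2$-divergence, which is $\varepsilon_t^2(t-1)$ for $i\in S$, gives $\mathrm{KL}(\mathbf P_i(\cdot|S),Q_S)\le9h^2$ for all $S$.

Stop a solution $\mathcal A$ after $n=\lceil4\max_i\mathbb E_{\mathbf P_i}[T^{\mathcal A}]\rceil$ queries. By Markov's inequality, it still identifies each $i$ with probability at least $1/2$. By the chain rule, its transcript under $\mathbf P_i$ has divergence at most $9h^2n$ from its transcript under $(Q_S)_S$. Fano's inequality gives $9h^2n\ge\frac12\ln u-\ln2$, which proves the claim. □

## D Proofs for Section 5.1

For a query set $S$ with $t=|S\cap A|\ge2$, put
$$q(S):=\frac{\nu(t)}{N\,\mathbb P(M_a=t)}.$$
For any distinct $i,j\in A$, exactly $N\,\mathbb P(M_a=t)$ sets in $\mathcal S_{ij}$ have overlap $t$. Hence $q$ restricts to an $\alpha$-spread distribution on $\mathcal S_{ij}$.

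By double counting, there are $\frac{a(a-1)}{t(t-1)}N\,\mathbb P(M_a=t)$ query sets of overlap $t$. Of these, $\frac{a-1}{t-1}N\,\mathbb P(M_a=t)$ contain a given active arm. The probability of drawing $S$ is therefore
$$\frac{\rho\,t\,q(S)}{a(a-1)}\ \text{ in Play},\qquad\frac{\rho\,q(S)}{a-1}\ \text{ in step 3 of Algorithm 3, for }S\ni\hat\imath.\tag{6}$$

*Proof of Lemma 5.1.* By (6),
$$\mathbb E[Y_i]=\frac\rho a\cdot\frac1{a-1}\sum_{j\in A\setminus\{i\}}\ \sum_{S\in\mathcal S_{ij}}q(S)\,\mathbb E[\operatorname{sgn}(w_i-w_j)\mid S].\tag{7}$$
Replacing each sign by $1$ in this computation shows $\mathbb E[Y_i^2]\le\mathbb E|Y_i|\le\rho/a$.

(i) For $n=1$, the conditional expectation in (7) equals $d_{ij}(S)$, which gives the first bound. At most one arm beats $i$, so the negative part of the score satisfies $Y_i^-\le\mathbf 1_{\{i\in S\}}/t$. This bound has mean $1/a$, because $\mathbb P(i\in S\mid t)=t/a$. Now use $Y_i^2\le|Y_i|=Y_i+2Y_i^-$.

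(ii) Write $\bar g=g(\alpha)$. For each $j$, the sets with $d_{ij}(S)<\bar g$ have $q$-mass at most $1/3$. For any other set, $w_i-w_j$ has mean $nd_{ij}(S)$ and variance at most $n(2\mathbf P(j|S)+d_{ij}(S))$. Chebyshev's inequality gives
$$\mathbb P(w_i\le w_j\mid S)\le\frac{2\mathbf P(j|S)+\bar g}{n\bar g^2}.$$
The rivals in a set share a total winning probability of at most $1$. Hence
$$\frac1{a-1}\sum_{j\in A\setminus\{i\}}\sum_{S\in\mathcal S_{ij}}q(S)\,\mathbf P(j|S)\le\frac1{a-1}\sum_{S\ni i,\ |S\cap A|\ge2}q(S)=\sum_t\frac{\nu(t)}{t-1}=\frac1\rho.$$
Under the average in (7), the event $w_i\le w_j$ thus has probability at most $\frac13+\frac1{12}$. So the average sign is at least $1/6$. □

*Proof of Lemma 5.2.* The bound on the number of experiments follows from $z\ge1\ge\mu$.

Consider the numbers $Z_i+z+1$ for all initially active arms, keeping the last value of each removed arm. They are nonnegative and sum to at most $b(z+1)$. At most $b/2$ of them can reach $2(z+1)$, which proves the size bound.

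Now assume (4), and write $Y=Y_{i^*}$. Since $e^{-x}\le1-x+\frac34x^2$ for $|x|\le1$,
$$\mathbb E[e^{-\delta Y}]\le1-\tfrac\delta4\mathbb E[Y]\le e^{-\delta\mu/4}.$$
Let $Z(r)$ be the capital of $i^*$ after $r$ experiments. Then $\exp(-\delta Z(r)+\delta\mu r/4)$, stopped when $i^*$ is removed or HALVE returns, is a nonnegative supermartingale with initial value $1$.

By Ville's maximal inequality, it stays below $1/\beta$ with probability at least $1-\beta$. On this event, $Z(r)>\mu r/4-z$ throughout, so $i^*$ is never removed. If step 5 is reached, its capital exceeds $2z\ge z+1$. □

*Proof of Theorem 5.3.* Write $H=H(g)$, and set $n_0=\lceil4m/(kh)\rceil\le 5m/(kh)$. For $b\in\mathcal B(\min\{m,n_0\})$, put
$$H_b:=b+\frac b{\phi_b^2}\le5H,\qquad x_b:=\sqrt{\frac{H_b}{5H}},\qquad U:=\max\Big\{1,\sum_bx_b\Big\},\qquad\beta_b:=\frac{x_b}{8U}.$$
Choose $\alpha_b$ such that $g_b:=g(\alpha_b)$ and $\tau_b:=\tau(b,\alpha_b)$ satisfy $g_b\tau_b\ge\phi_b/2$. Stage $b$ uses $\beta=\beta_b$ and the experiment $\mathrm{Play}(A,\alpha_b,n)$, with the following parameters.

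- Under $\mathrm{Mean}(g)$: $n=1$, $\delta=\varepsilon/3$ and $\mu=\varepsilon/b$, where $\varepsilon=\min\{1,\phi_b/48\}$.
- Under $\mathrm{Quant}(g)$: $n=\lceil12(48/\tau_b+g_b)/g_b^2\rceil$, $\delta=1/6$ and $\mu=\tau_b/(144b)$.

**Claim 1:** Stage $b$ satisfies (4) and uses $O(H_b\ln(1/\beta_b))$ queries.

**Proof of Claim 1:** For $b/2<a\le b$, Lemma 3.1 gives $\rho\ge\tau(a,\alpha_b)/12\ge\tau_b/24$.

Under $\mathrm{Mean}(g)$, Lemma 5.1 (i) yields $\mathbb E[Y_{i^*}]\ge\varepsilon/a\ge\mu$. It then also yields $\mathbb E[Y_{i^*}^2]\le(1+2/\varepsilon)\mathbb E[Y_{i^*}]\le\mathbb E[Y_{i^*}]/\delta$. Further, $n/(\delta\mu)=3b/\varepsilon^2=O(H_b)$.

Under $\mathrm{Quant}(g)$, condition (4) is immediate from Lemma 5.1 (ii), and
$$\frac n{\delta\mu}=O\Big(\frac b{(g_b\tau_b)^2}+\frac b{g_b\tau_b}\Big)=O\Big(\frac b{\phi_b^2}+\frac b{\phi_b}\Big)=O(H_b).$$
In both cases, Lemma 5.2 gives the cost bound. ■

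**Claim 2:** One run of Algorithm 2 returns $i^*$ with probability at least $3/4$.

**Proof of Claim 2:** The uniform distribution on the sets containing $i^*$ is the average over $j$ of the uniform distributions on $\mathcal S_{i^*j}$. Since $\mathbf P(i^*|S)\ge\max\{0,d_{i^*j}(S)\}$, either assumption at $\alpha=1$ shows that $i^*$ wins a uniformly random query with probability at least $\frac km\cdot\frac{2h}3$.

Step 1 thus loses $i^*$ with probability at most $e^{-8/3}<1/8$. The later stages lose it with probability at most $\sum_b\beta_b\le1/8$. ■

**Claim 3:** One run uses $O(\kappa H)$ queries.

**Proof of Claim 3:** As $x_b\le1$ and $x_b\ln(1/x_b)\le1$,
$$\sum_bH_b\ln\frac1{\beta_b}=5H\sum_bx_b^2\ln\frac{8U}{x_b}\le5HU\,(1+\ln(8U)).$$
We have $\sqrt{H_b}\le\sqrt b+\sqrt b/\phi_b$ and $\sum_b\sqrt b=O(\sqrt{n_0})=O(\sqrt H)$. By Lemma B.2, $U=O(1)$ in the regular case and $U=O(\ln k)$ in general. Step 1 adds $n_0\le5H$ queries. ■

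By Claim 2 and Hoeffding's inequality, more than half of $R$ independent runs return $i^*$, except with probability $e^{-R/8}$. For $R=\lceil8\ln(1/\gamma)\rceil$, this is at most $\gamma$. □

## E Proof of Theorem 5.4

We treat both parts together. Consider one draw in step 3 of Algorithm 3, with $a=|A|$. Let $\pi_j^+$ and $\pi_j^-$ be the probabilities that it contributes to $u_j$ and $v_j$, respectively. By (6),
$$\pi_j^+-\pi_j^-=\frac\rho{a-1}\sum_{S\in\mathcal S_{\hat\imath j}}q(S)\,d_{\hat\imath j}(S).\tag{8}$$

**Claim 1:** A wrong arm is returned with probability at most $\gamma$.

**Proof of Claim 1:** Condition on a wrong candidate $\hat\imath$. In part (i), let $j$ be a GCW. In part (ii), where $q$ is uniform, choose $j\neq\hat\imath$ with $d^1_{\hat\imath j}\le0$. In both cases, (8) is nonpositive in every test involving $j$.

Given $u_j+v_j$, the count $u_j$ is then binomial with success probability at most $1/2$. By Hoeffding's inequality, a single test marks $j$ with probability at most $e^{-\Lambda}$. The candidate can be returned only if $j$ is marked. The total error probability is therefore at most $\sum_rJKe^{-\Lambda}=\sum_r\gamma/(16mr^2)\le\gamma$. ■

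We turn to the running time. If a GCW exists, its margins are nonnegative, so $\mathrm{Quant}(g)$ implies $\mathrm{Mean}(2g/3)$. Since $H(2g/3)\le\frac94H(g)$, we may assume $\mathrm{Mean}(g)$ in part (i). In part (ii), take $g=g_{h,1}$, for which (2) gives $H(g)\le2m/(kh^2)$. Write $H=H(g)$.

**Claim 2:** For every $a$, some $\alpha\in\mathcal G$ has $g(\alpha)\tau(a,\alpha)\ge\phi_a/2$.

**Proof of Claim 2:** In part (ii), the supremum in (1) is attained at $\alpha=1$. In part (i), take any $\alpha$ with $g(\alpha)>0$, and let $\alpha'=e^{-L'}$ be the smallest grid point that is at least $\alpha$. Then $g(\alpha')\ge g(\alpha)$, and one of three cases holds.

- $L<1$. Then $s\le1$, so $\tau(a,\alpha')\ge\tau(a,\alpha)/2$.
- $L'\ge L/2$. Then the same inequality holds by Appendix A.
- $L'\ge m^2$. Since $\lambda\ge4/m$, the value of $s$ at $L'$ is at least $m^2/\ln(e+m^3/4)\ge m$. So $\tau(a,\alpha')=\min\{a,k\}$ is maximal.

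As the grid is finite, the claim follows by taking the supremum over $\alpha$. ■

**Claim 3:** If $B\ge10^5H$, then step 1 yields $\hat\imath=i^*$ with probability at least $3/4$.

**Proof of Claim 3:** As in Appendix D, the first $B$ queries lose $i^*$ with probability at most $1/8$.

At stage $b$ we have $\phi_b\ge\sqrt{b/H}\ge48\sqrt{b/B}$. Let $b/2<a\le b$. The grid point given by Claim 2 for $b$ is drawn with probability $1/J$. By Lemmas 3.1 and 5.1 (i), it contributes at least $\phi_b/(48Ja)\ge\varepsilon/a$ to $\mathbb E[Y_{i^*}]$. Other grid points occur only in part (i), where they contribute nonnegative amounts because $i^*$ is a GCW.

The inequality $\mathbb E[Y_{i^*}^2]\le\mathbb E[Y_{i^*}]+2/a$ is preserved under mixing over $\alpha$, and $\varepsilon\le1$. Hence (4) holds. The at most $K$ stages lose $i^*$ with total probability at most $1/8$. ■

**Claim 4:** If $B\ge10^5H$ and $\hat\imath=i^*$, then steps 2–4 return $i^*$ with probability at least $7/8$.

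**Proof of Claim 4:** Consider a pass with $|A|=a\ge2$, and the grid point given by Claim 2 for $a$. By (8), every active rival $j$ has
$$D:=\pi_j^+-\pi_j^-\ge\frac{\phi_a}{24a}.$$
Since $\sum_j\pi_j^-\le1$, more than half of the active rivals have $\pi_j^-\le2/(a-1)\le4/a$. Fix such a rival, and put $V:=\pi_j^++\pi_j^-\le D+8/a$. By (2), $a/\phi_a\le m/(kh)$, so
$$\frac V{D^2}\le\frac{24a}{\phi_a}+\frac{4608\,a}{\phi_a^2}\le4608H.$$
The number $n=\lceil B\Lambda\rceil$ of draws thus exceeds $16\Lambda V/D^2$. Using $V\ge D$, the inequalities of Bernstein and Chernoff give
$$\mathbb P(u_j-v_j<nD/2)\le e^{-nD^2/(11V)}\le e^{-\Lambda},\qquad\mathbb P(u_j+v_j>2nV)\le e^{-nV/3}\le e^{-\Lambda}.$$
Outside these two events, $u_j-v_j\ge nD/2>\sqrt{4nV\Lambda}\ge\sqrt{2(u_j+v_j)\Lambda}$, so $j$ is marked.

Except with probability $2mKe^{-\Lambda}\le1/8$, every pass therefore removes more than half of the active rivals. After $K$ passes, none remains. ■

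Since $J,K=O(\ln m)$, round $r$ uses at most
$$O\big(2^r(J^2K\ln(8K)+JK\Lambda)\big)=O\big(2^r\ln^2(m)\,(\ln^2m+\ln(r/\gamma))\big)$$
queries. Let $r_0=\lceil\log_2(10^5H)\rceil$. By Claims 3 and 4, round $r_0+l$ is reached with probability at most $(3/8)^l$. As $2\cdot\frac38<1$, the expected total cost is at most a constant times the above bound at $r=r_0$. This gives $\mathbb E_{\mathbf P}[T^{\mathcal A}]\le t^*(H)$. □
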